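\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\W{\mathbb{W}}\def\HH{\mathbb{H}}
\def\eps{\varepsilon}\def\nn{\mathbf{n}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Multiple Collisions for Repelling Particles\\
Driven by Dependent Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} Brownian particles with electrostatic repulsion of strength $\lambda$ avoid triple collisions under every coupling of their driving Brownian motions, anticipating couplings included, if and only if $\lambda\ge 2/3$. We find the exact threshold for collisions of $r$ particles; it is asymptotic to $8/(\pi^2r)$. For $\lambda\le 1/100$, even pairwise independent Brownian motions can produce triple collisions.}

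\section{Introduction}

Let three particles repel each other with a force $\lambda/\text{distance}$, and suppose we want them to meet at time $T$ along the paths $0$ and $\pm x\sqrt{T-t}$. The outer ones must then be driven by $\pm(x+3\lambda/x)\sqrt{T-t}$, which for the best $x$ is $\pm\sqrt{12\lambda(T-t)}$. Now a Brownian path can conceal a term $c\sqrt{T-t}$, ending at a random time $T$, as long as $c^2<8$. The two constants agree at $\lambda=2/3$. We shall see that this computation gives the true threshold.

Fix $N\ge2$, $\lambda>0$ and an initial point $x$ in the closure of $D_N=\{x_1<\dots<x_N\}$. We study the continuous $\overline D_N$-valued solutions of
\begin{equation}\label{sys}
X^i_t=x_i+B^i_t+\lambda\sum_{j\ne i}\int_0^t\frac{du}{X^i_u-X^j_u}+L^{i-1}_t-L^i_t,\qquad 1\le i\le N .
\end{equation}
The integrals converge absolutely and $L^0=L^N=0$. Each other $L^k$ is continuous and nondecreasing, starts from $0$, and increases only when $X^k=X^{k+1}$. For independent Brownian motions the $L^k$ vanish \cite{CL97}, and \eqref{sys} is the usual Dyson system. We keep these terms, which only push particles apart, because they make \eqref{sys} uniquely solvable for every continuous path $B$. So we may take for $B$ any \emph{coupling}, that is, any process whose coordinates are standard Brownian motions, each in its own filtration. An \emph{$r$-collision}, for $2\le r\le N$, is a time $t>0$ at which at least $r$ particles coincide.

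In the independent case, $2$-collisions occur exactly when $\lambda<1/2$ (\cite{RS}, \cite{CL01}), and C\'epa and L\'epingle \cite{CL07} proved that $3$-collisions never occur. Their theorem has been extended to polyhedra \cite{Le} and to general coefficients (\cite{AHM}, \cite{Ma}), again with independent noises. Triple collisions are known for particles without singular repulsion whose variances depend on the configuration (\cite{IK}, \cite{Sa}). We know of no earlier study of how much independence the theorem of \cite{CL07} needs.

We prove that $r$-collisions are impossible under all couplings if and only if $\lambda\ge\lambda_r$, where
\begin{equation}\label{const}
\lambda_r=\frac8{\kappa_r^2},\qquad
\kappa_r=\min_{a\in D_r}\ \max_{i}\ \Big|a_i+2\sum_{j\ne i}\frac1{a_i-a_j}\Big|
\end{equation}
(Theorems \ref{no} and \ref{yes}). Here $\lambda_2=2$, $\lambda_3=2/3$, $\lambda_4\le2/5$ and $\lambda_r\sim8/(\pi^2r)$. Thus, for $N\ge3$ and the random matrix values $\lambda=\frac12,1,2$, the largest number of particles that a coupling can bring together is $3,2,1$ respectively.

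Section 6 treats two narrower classes of couplings, for which we obtain bounds but not the exact thresholds. For Brownian motions in a common filtration, the threshold lies between $1/(500r)$ and $\lambda_r/2$, so it is still of order $1/r$. For pairwise independent Brownian motions and $r=3$, it lies between $1/100$ and $1/6$. Section 7 carries these results over to the circle.

The constant $8$ comes from a problem of Davis and Monroe \cite{DM} on randomly started square root signals. That problem is related to Gaussian multiplicative chaos and was settled by Yaskov \cite{Ya}. We need a version for random signals, which we prove by a truncated second moment in the manner of \cite{Be}. The constant $\kappa_2$ is the counterpart of Lind's constant for the Loewner equation \cite{Li}.

\section{A key comparison}

Since $B$ need not be a semimartingale, we replace the Bessel process of \cite{CL07} by an order relation. For $y\in\R^r$ with mean $\bar y$ and $0\le k\le r$, put
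\[
P_k(y)=\sum_{i>k}(y_i-\bar y)=\frac1r\sum_{i\le k<j}(y_j-y_i).
\]
Then $P_0=P_r=0$ and $(2P_k-P_{k-1}-P_{k+1})(y)=y_{k+1}-y_k$. We write $y\preceq z$ if $P_k(y)\le P_k(z)$ for all $k$. On $D_r$ let
\[
b_i(y)=\sum_{j\ne i}\frac1{y_i-y_j},\qquad c_k(y)=P_k(b(y))=\sum_{i\le k<j}\frac1{y_j-y_i}.
\]
The last sum extends $c_k$ to $\overline D_r$, with values in $[0,\infty]$. It decreases when the gaps $y_{i+1}-y_i$ increase. We set $\nn=(1,2,\dots,r)$.

A continuous path $Y$ in $\overline D_r$ is an \emph{upper solution} for an $\R^r$-valued path $B$ if, for each $k$,
\[
t\mapsto P_k(Y_t-B_t)-\lambda\int_0^tc_k(Y_u)\,du\quad\text{is finite and nondecreasing.}
\]

\begin{Lemma}\label{comp}
Let $X$ solve \eqref{sys}, let $I$ be a block of $r$ consecutive indices, and let $Y$ be an upper solution for $B^I=(B^i)_{i\in I}$ on $[0,T]$. If $X^I_0\preceq Y_0$, then $X^I_t\preceq Y_t$ on $[0,T]$. In particular, if $Y_T=0$, the particles of $I$ coincide at time $T$.
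\end{Lemma}

\begin{proof}
i) Let $y,z\in D_r$, and suppose $k$ maximizes $l\mapsto P_l(z-y)$ over $\{0,\dots,r\}$. We claim that $c_k(z)\le c_k(y)$. Let $\delta$ be $z-y$ minus its mean. Then
\[
c_k(y)-c_k(z)=\sum_{i\le k<j}m_{ij}(\delta_j-\delta_i),\qquad m_{ij}=\frac1{(y_j-y_i)(z_j-z_i)} .
\]
The sums $\delta_{k+1}+\dots+\delta_l$ are nonnegative and the sums $\delta_{l+1}+\dots+\delta_k$ are nonpositive. The weights $m_{ij}$ are positive and decrease as $i$ or $j$ moves away from $k$. Abel summation gives $\sum_jm_{ij}\delta_j\ge0$ and $\sum_im_{ij}\delta_i\le0$, which proves the claim.

ii) The force exerted on particle $i\in I$ by the particles outside $I$ is nonincreasing in $i$, so it contributes a nonpositive term to $dP_k(X^I)$. So do the reflection terms at the two ends of the block. Hence $\Delta_k=P_k(X^I-Y)$ is continuous, of bounded variation, and satisfies
\[
d\Delta_k\le\lambda\,[c_k(X^I)-c_k(Y)]\,dt
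\]
on the set of times where the $k$th gap of $X^I$ is positive.

iii) Let $M=\max_{0\le k\le r}\Delta_k$. The Stieltjes measure of a continuous function of bounded variation does not charge its zero set, so $dM=d\Delta_k$ on $\{M=\Delta_k\}$. Consider the times at which $k$ is the smallest maximizer. If $k=0$, then $dM=0$. Otherwise $0<k<r$ and $2\Delta_k-\Delta_{k-1}-\Delta_{k+1}>0$, so the $k$th gap of $X^I$ is positive. Both paths lie in $D_r$ for almost every $t$, so i) and ii) give $dM\le0$. Therefore $M\equiv0$.
\end{proof}

The next statement belongs to C\'epa's theory of the multivalued Skorohod problem \cite{Ce}. The lemma gives a short direct proof.

\begin{Prop}\label{exist}
For every $x\in\overline D_N$ and every continuous $B$ with $B_0=0$, equation \eqref{sys} has a unique solution. On each interval $[0,T]$, the solution is a Lipschitz function of $x+B$ for the uniform norm, with a constant depending only on $N$.
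\end{Prop}

\begin{proof}
Let $X,X'$ be solutions whose inputs differ by at most $\eta$ in each coordinate. The gaps of $X'+(x+B)-(x'+B')+2\eta\nn$ are at least those of $X'$, so this path is an upper solution for $B$. Lemma \ref{comp} gives $P_k(X-X')\le C\eta$. The same holds with $X$ and $X'$ exchanged, and their means differ by at most $\eta$. This proves uniqueness and the Lipschitz bound.

If $B$ is smooth and $x\in D_N$, the ordinary differential equation has a global solution in $D_N$. Indeed $\langle y,b(y)\rangle$ is constant, and the derivative of $-\lambda\sum_{i<j}\log(X^j-X^i)$ is at most $|\dot B|^2/4$. In general, approximate the input by such inputs. The solutions converge uniformly to a path $X$. By Fatou's lemma $dP_k(X-B)\ge\lambda c_k(X)\,dt$, with equality on $\{X^k<X^{k+1}\}$ because $c_k$ is finite and continuous there. The difference defines $dL^k$.
\end{proof}

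\section{The critical constants}

Let $\sigma=(-1,\dots,-1,1,\dots,1)\in\R^r$ have $\lfloor r/2\rfloor$ entries of each sign, with a zero in the middle if $r$ is odd. Then $P_k(\sigma)=m_k:=\min(k,r-k)$. Call $a$ \emph{symmetric} if it equals $a^*=(-a_r,\dots,-a_1)$.

\begin{Lemma}\label{saddle}
There is a symmetric $a\in D_r$ with $a+2b(a)=\kappa_r\sigma$. There is also a linear form $\ell$, which is a nonnegative combination of the $P_k$, such that
\begin{equation}\label{dual}
|\ell(y)|\le\max_i|y_i|\ \text{ on }\R^r,\qquad \ell(y+2b(y))\ge\kappa_r\ \text{ on }D_r .
\end{equation}
\end{Lemma}

\begin{proof}
The functions $F_k=(P_k+2c_k)/m_k$, $0<k<r$, are convex and translation invariant on $D_r$, and $F_k(y^*)=F_{r-k}(y)$. Their maximum tends to infinity when a gap tends to $0$ or to $\infty$. It therefore attains its minimum $\kappa$, and by convexity it does so at a symmetric point $a$.

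Suppose $F_k(a)<\kappa$, and move $a_k$ and $a_{k+1}$ towards each other by the same small amount. For $l\ne k$ this preserves $P_l$ and strictly decreases $c_l$, by strict convexity of $1/x$. This contradicts minimality. So all the $F_k(a)$ equal $\kappa$, that is, $a+2b(a)=\kappa\sigma$.

The convex set $\bigcup_y\{z:z_k\ge F_k(y)\ \forall k\}$ does not meet $\{z:z_k<\kappa\ \forall k\}$. Separating them gives a probability vector $p$ with $\sum p_kF_k\ge\kappa$ on $D_r$. By symmetry we may assume $p_k=p_{r-k}$. Put $\ell=\sum p_kP_k/m_k$. Now $(P_k+P_{r-k})(y)$ is the sum of the last $m_k$ coordinates of $y$ minus the sum of the first $m_k$, so $|\ell(y)|\le\max|y_i|$. Finally,
\[
\kappa\le\ell(y+2b(y))\le\max_i|y_i+2b_i(y)|,
\]
with equality at $y=a$. Thus $\kappa=\kappa_r$.
\end{proof}

\begin{Th}\label{values}
The sequence $(\lambda_r)$ is strictly decreasing, $\lambda_2=2$, $\lambda_3=2/3$, and
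\[
\frac8{\pi^2r}\le\lambda_r\le\frac2{2r-3},\qquad\lim_{r\to\infty}r\lambda_r=\frac8{\pi^2}.
\]
\end{Th}

\begin{proof}
i) In the symmetric minimizer for $r+1$, keep the $\lfloor r/2\rfloor$ outermost points on each side, and add the point $0$ if $r$ is odd. For $k\le r/2$ this preserves $P_k$ and $m_k$ and strictly decreases $c_k$. By symmetry, $\kappa_r<\kappa_{r+1}$.

For symmetric $a$, Jensen's inequality gives $a_r+2b_r(a)\ge a_r+(2r-3)/a_r$, with equality when $r\le3$. Hence $\kappa_r^2\ge4(2r-3)$, with equality when $r\le3$.

ii) Let $\rho$ be the density of $VS$, where $V$ is uniform on $[0,1]$ and $S$ is an independent semicircular variable on $[-2,2]$. On the upper half-plane $\HH$ put
\[
\Phi_0(z)=z+2\int\frac{\rho(x)\,dx}{z-x}=z+\frac2z+O(z^{-2}).
\]
The integral equals $\int_0^1G_S(z/v)\,dv/v$, where $G_S(z)=(z-\sqrt{z^2-4})/2$. So its derivative is $-G_S(z)/z$, and $\Phi_0'(z)=\sqrt{z^2-4}/z$. By the Schwarz--Christoffel formula, $\Phi_0$ maps $\HH$ conformally onto $\Omega_\pi$, where
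\[
\Omega_c=\HH\cup\{|\Re z|<c\},
\]
and $\Re\Phi_0(x)=\pi\operatorname{sgn}x$ for $0<|x|<2$. Integrate this identity against $\rho$ to the right of the $k/r$-quantile $q$. Since $\rho\in L^2$ and the Hilbert transform is antisymmetric,
\[
\int_q^2x\rho(x)\,dx+2\iint_{y<q<x}\frac{\rho(x)\rho(y)}{x-y}\,dx\,dy=\frac{\pi m_k}r .
\]
Cut $\rho$ into $r$ consecutive pieces of mass $1/r$, and let $a_i$ be $\sqrt r$ times the barycentre of the $i$th piece. Jensen's inequality gives $F_k(a)\le\pi\sqrt r$ for all $k$. Hence $\kappa_r\le\pi\sqrt r$.

iii) Suppose that $\kappa_r/\sqrt r\le c'<c<\pi$ for infinitely many $r$. Take $a$ from Lemma \ref{saddle} and put $x_i=a_i/\sqrt r$. Then $|x_i|\le\pi$, since $a_r<\kappa_r$. Let
\[
G(z)=\frac1r\sum_i\frac1{z-x_i},\qquad\Phi(z)=z+2G(z).
\]
The equation for $a$ gives
\[
G^2+zG-1+\frac{G'}r=\frac{\kappa_r}{r^{3/2}}\sum_i\frac{\sigma_i}{z-x_i}.
\]
Take imaginary parts on the line $\Im z=\eta:=r^{-1/2}$. There $|G|^2$ and $|G'|$ are at most $|\Im G|/\eta$, so
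\[
|\Re\Phi|\le c'+\frac1{r\eta}+\sqrt{\frac{\eta}{|\Im G|}} .
\]
Fix $\eps>0$. For large $r$, the image of this line avoids $K=\{|\Re z|\ge c,\ \Im z\le-\eps\}$. So does the image of the half-plane above it. Otherwise $\Im\Phi$ would attain its minimum over the compact set $\{\Im z\ge\eta\}\cap\Phi^{-1}(K)$ at a point off the line, against the open mapping theorem.

Along a subsequence the empirical measures of the $x_i$ converge. The limit of $\Phi$ is an open map $\Phi_\infty(z)=z+2/z+O(z^{-2})$, and it sends $\HH$ into $\Omega_c$. With $t=c/\pi<1$, the map $\Psi(z)=t\Phi_0(z/t)$ is conformal from $\HH$ onto $\Omega_c$. So $f=\Psi^{-1}\circ\Phi_\infty$ maps $\HH$ into itself, and
\[
f(iy)=iy+\frac{2(1-t^2)}{iy}+O(y^{-2}).
\]
Thus $\Im f(iy)<y$ for large $y$. But $f(iy)/iy\to1$ implies $\Im f(z)\ge\Im z$, by Nevanlinna's representation. This contradiction proves that $\kappa_r/\sqrt r\to\pi$.
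\end{proof}

\section{No collisions at or above the threshold}

The form $\ell$ shows that every collision needs, on average over the scales, as strong a push as the self-similar one. We compare this with what a single Brownian motion can supply.

\begin{Th}\label{no}
If $\lambda\ge\lambda_r$, then under any coupling there is almost surely no $r$-collision.
\end{Th}

\begin{proof}
i) Let $W$ be a two-sided Brownian motion, let $\eps=e^{-n}$, and put
\[
H_\eps(t)=\int_\eps^1(W_{t-h}-W_t)\,h^{-3/2}\,dh .
\]
We first show that for each $t_0$, as $n\to\infty$,
\begin{equation}\label{max}
\sup_{0\le t\le t_0}|H_\eps(t)|-\sqrt8\,n\longrightarrow-\infty\quad\text{in probability.}
\end{equation}
We have $H_\eps(t)=-\int g(t-u)\,dW_u$ with $g(h)=2((h\vee\eps)^{-1/2}-1)\mathbf 1_{\{0<h<1\}}$. So $H_\eps$ is stationary and Gaussian, with variance $4(n-2+2\sqrt\eps)\le4n$. Since $0\le g\le2\eps^{-1/2}$ and $g$ has total variation at most $4\eps^{-1/2}$,
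\[
\E\,(H_\eps(t)-H_\eps(t'))^2\le8|t-t'|/\eps .
\]
Regress $H_\eps(t)$ on $H_\eps(0)$. This gives $\sup_{[0,\eps]}|H_\eps|\le|H_\eps(0)|+Z$, where $Z$ is the supremum of the absolute residual and is independent of $H_\eps(0)$. The residual vanishes at $0$ and obeys the same increment bound. By Dudley's bound and Gaussian concentration, $\E e^{2Z}$ is bounded uniformly in $\eps$.

For $0\le d\le n$, the Gaussian tail bound gives $\P(|H_\eps(0)|>\sqrt8n-d)\le n^{-1/2}e^{d-n}$. Hence, for fixed $K>0$,
\[
\P\Big(\sup_{[0,\eps]}|H_\eps|>\sqrt8n-K\Big)\le n^{-1/2}\eps\,\E e^{K+Z}+\P(Z>n-K)=o(\eps).
\]
Summing over $O(1/\eps)$ intervals proves \eqref{max}.

Extend each $B^i$ to negative times and let $H^i_\eps$ be the corresponding process. Along some deterministic subsequence, \eqref{max} holds almost surely for all the $H^i_\eps$, whatever the coupling.

ii) Suppose an $r$-collision occurs at a time $T\le t_0$. Let $I$ be the whole block of particles at the collision point, $r'\ge r$ its size, and $\ell$ the form of Lemma \ref{saddle} for $r'$. Put $y_h=X^I_{T-h}-X^I_T$. For $h$ below some $h_0<\min(T,1)$, the other particles stay away from the block. The reflection terms inside the block increase $\ell(X^I)$. So
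\[
\ell(B^I_{T-h}-B^I_T)\ge\ell(y_h)+\lambda\int_0^h\ell(b(y_u))\,du-Ch ,
\]
where $\ell(b(y_u))$ is nonnegative and integrable. Multiply by $h^{-3/2}$, integrate over $[\eps,h_0]$, and use Fubini's theorem. With $a_h=y_h/\sqrt{\lambda h}$, \eqref{dual} gives
\[
\max_{i\in I}|H^i_\eps(T)|\ge\sqrt\lambda\int_\eps^{h_0}\ell(a_h+2b(a_h))\,\frac{dh}h-C'\ge\kappa_{r'}\sqrt\lambda\,n-C'',
\]
with constants independent of $n$. Since $\kappa_{r'}\sqrt\lambda\ge\sqrt8$, this contradicts i).
\end{proof}

\section{Collisions can be forced below the threshold}

We build the noise backwards from the collision. Call a continuous path $w:[0,2]\to\R^r$ with $w_0=0$ a \emph{funnel} if there is a continuous path $y$, with $y_0=0$ and $y_h\in D_r$ for $h>0$, such that for each $k$
\[
h\mapsto P_k(w_h-y_h)-\lambda\int_0^hc_k(y_u)\,du\quad\text{is finite and nondecreasing.}
\]
Let $\Gamma_\eps$ be the set of paths $B:[0,2]\to\R^r$ for which the $r$-particle system started from $\eps\nn$ has an $r$-collision in $[1,2]$. It is closed by Proposition \ref{exist}. Put $\Gamma=\bigcup_n\Gamma_{1/n}$.

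Suppose that $T\in[1,2]$ and $B_{T-h}-B_T=w_h$ on $[0,T]$, where $w$ is a funnel. Then $t\mapsto y_{T-t}$ is an upper solution for $B$, and $\eps\nn\preceq y_T$ for small $\eps$. So $B\in\Gamma$ by Lemma \ref{comp}.

\begin{Lemma}\label{repeat}
Let $Q$ be a probability on paths $[0,2]\to\R^r$ with $Q(\Gamma)>0$. Drive the last $N-r$ particles by independent Brownian motions. If the first $r$ are driven by a suitable concatenation of independent samples of $Q$, rescaled in the Brownian way and independent of the other noises, then $r$-collisions occur almost surely.
\end{Lemma}

\begin{proof}
Fix $\eps$ with $Q(\Gamma_\eps)>0$, let $B^{(n)}$ be the samples, and set $t_0=0$. Once the noise is defined on $[0,t_n]$, choose a constant $d_n\ge1$ with $\P(X^r_{t_n}-X^1_{t_n}>\eps d_n)\le2^{-n}$. Up to time $t_{n+1}=t_n+2d_n^2$, use the increments of $t\mapsto d_nB^{(n)}_{t/d_n^2}$.

By the two Borel--Cantelli lemmas, almost surely there are infinitely many $n$ for which $B^{(n)}\in\Gamma_\eps$ and $(X^1_{t_n},\dots,X^r_{t_n})\preceq\eps d_n\nn$. For each of them, scaling and Lemma \ref{comp} give an $r$-collision in $(t_n,t_{n+1}]$.
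\end{proof}

It remains to hide a funnel in Brownian noise. Let $\beta$ be a $d$-dimensional Brownian motion in some filtration. Let $\theta$ be progressively measurable, with $\int_0^2|\theta_h|\,dh<\infty$ and $\int_\delta^2|\theta_h|^2dh<\infty$ for all $\delta>0$. Put
\[
w_h=\beta_h+\int_0^h\theta_u\,du,\qquad
\mathcal E=\limsup_{\delta\to0}\frac1{\log(1/\delta)}\int_\delta^2|\theta_h|^2\,dh .
\]
Take $T$ uniform on $[1,2]$ and a Brownian motion $\beta'$, independent of each other and of $(\beta,\theta)$. Define $\widehat w$ on $[0,2]$ by
\[
\widehat w_0=0,\qquad\widehat w_{T-h}-\widehat w_T=w_h,\qquad\widehat w_{T+h}-\widehat w_T=\beta'_h\qquad(h\ge0).
\]
We write $\W$ for Wiener measure on $[0,2]$, in any dimension.

\begin{Lemma}\label{hide}
The measure $\P(\mathcal E<2,\ \widehat w\in\cdot\,)$ is absolutely continuous with respect to $\W$.
\end{Lemma}

\begin{proof}
i) Let $\Lambda_\delta=\exp\big(\int_\delta^2\theta\cdot d\beta+\frac12\int_\delta^2|\theta|^2dh\big)$. By the exponential martingale inequality,
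\[
\P\Big(\sup_h\Big|\int_{e^{-n}}^h\theta\cdot d\beta\Big|>n^{2/3},\ \int_{e^{-n}}^2|\theta|^2dh\le2n\Big)\le2e^{-n^{1/3}/4}.
\]
So $\int_\delta^2\theta\cdot d\beta=o(\log(1/\delta))$ almost surely on $\{\mathcal E<2\}$. Up to a null set, this event is therefore covered by countably many events
\[
G=\{\Lambda_\delta\le C\delta^{-p}\text{ for all }0<\delta\le1\},\qquad 0<p<1 .
\]
It suffices to treat one of them.

ii) Let $\widehat w^{t,\delta}$ be built like $\widehat w$, with $T=t$ and with $\theta$ replaced by $0$ on $[0,\delta]$. Girsanov's theorem and localization give $\E[\Lambda_\delta^{-1}F(\widehat w^{t,\delta})]\le\int F\,d\W$ for $F\ge0$. Hence
\begin{equation}\label{dom}
\P(G,\ \widehat w^{t,\delta}\in\cdot\,)\le C\delta^{-p}\,\W .
\end{equation}
Fix $\eps<1$ and let $f_t$ be a jointly measurable density of the left side for $\delta=\eps$. It has integral at most $1$, and we may take it to depend only on the path on $[0,t]$.

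Let $1\le s<t\le2$ and $\delta=\eps\vee(t-s)$. The paths $\widehat w^{t,\eps}$ and $\widehat w^{t,\delta}$ agree on $[0,s]$. So \eqref{dom} yields
\[
\int f_sf_t\,d\W=\E[\mathbf 1_Gf_s(\widehat w^{t,\eps})]=\E[\mathbf 1_Gf_s(\widehat w^{t,\delta})]\le C(t-s)^{-p}.
\]
Thus $\int_1^2f_t\,dt$ is bounded in $L^2(\W)$, uniformly in $\eps$. Since $\widehat w^{T,\eps}\to\widehat w$ uniformly, we get $|\E[\mathbf 1_GF(\widehat w)]|\le C'\|F\|_{L^2(\W)}$ for all bounded continuous $F$. The lemma follows.
\end{proof}

\begin{Th}\label{yes}
If $\lambda<\lambda_r$, there is a coupling under which $r$-collisions occur almost surely.
\end{Th}

\begin{proof}
i) Take $a$ from Lemma \ref{saddle} and a single real Brownian motion $\beta$. Put
\[
y_h=\sqrt{\lambda h}\;a,\qquad w^i_h=\beta_h+\kappa_r\sigma_i\sqrt{\lambda h}.
\]
Then $y_h+\lambda\int_0^hb(y_u)\,du=\kappa_r\sqrt{\lambda h}\,\sigma$. The $P_k$ do not see the common term $\beta$, so $w$ is a funnel. Build all the $\widehat w^i$ with the same $T$. The law $\nu$ of $(\widehat w^1,\dots,\widehat w^r)$ is carried by $\Gamma$. Each coordinate has $\mathcal E\le\lambda\kappa_r^2/4<2$, so each of the $r$ marginals of $\nu$ has a density by Lemma \ref{hide}.

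ii) Restrict $\nu$ to the set where all these densities are at most $K$. For large $K$ the restriction, still denoted $\nu$, is nonzero. For $S\subset\{1,\dots,r\}$, let $\nu_S$ be the product of the $S$-marginal of $\nu$ with Wiener measure in the other coordinates. Then $\nu_{\{i\}}\le K\W$, and
\[
Q=\W+\frac1{rK}\Big(\nu-\sum_i\nu_{\{i\}}+(r-1)\nu_\emptyset\Big)
\]
is a probability with Wiener marginals and $Q\ge\nu/(rK)$. Lemma \ref{repeat} now provides the coupling.
\end{proof}

\section{Milder forms of dependence}

Some structure on the coupling lowers the threshold. In particular, the couplings of Theorem \ref{yes} must anticipate when $\lambda$ is close to $\lambda_r$.

\begin{Th}\label{mild}
{\rm(a)} If the $B^i$ are Brownian motions in a common filtration and $\lambda\ge\lambda_r/2$, there is almost surely no $r$-collision.

{\rm(b)} If the $B^i$ are pairwise independent and $\lambda\ge1/6$, there is almost surely no $3$-collision.
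\end{Th}

\begin{proof}
i) Let $M$ be a continuous local martingale with $d\langle M\rangle\le dt$. Consider
\[
dU=dM+\Big(\frac1{2U}-CU\Big)dt,\qquad U_q=z>0 .
\]
By It\^o's formula, $\log U_t+Ct$ is bounded below by a continuous local martingale, which cannot tend to $-\infty$. So almost surely $U$ never vanishes, simultaneously for all positive rational $q,z,C$.

ii) Suppose a collision occurs at time $T$, and take $I,r',\ell$ as in the proof of Theorem \ref{no}. In case (a), put $Z=\ell(X^I)$ and $M=\ell(B^I)$. Then $d\langle M\rangle\le dt$ by \eqref{dual} and the Kunita--Watanabe inequality. Applying \eqref{dual} to $ty$ and minimizing over $t>0$ gives $\ell(y)\,\ell(b(y))\ge1/\lambda_{r'}$.

In case (b), let $i,j$ be the ends of $I$. Put $Z=(X^j-X^i)/\sqrt2$ and $M=(B^j-B^i)/\sqrt2$, which is a Brownian motion. For $r'\ge3$ we have $b_{r'}(y)-b_1(y)\ge6/(y_{r'}-y_1)$.

In both cases $Z$ is comparable to the diameter of the block, and near $T$ the outside force is a Lipschitz function of position. Hence $dZ\ge dM+(\frac1{2Z}-CZ)\,dt$ near $T$. Choose a rational $q<T$ in this neighbourhood with $Z_q>0$, and a rational $z\in(0,Z_q)$. Pathwise comparison gives $Z_T\ge U_T>0$, a contradiction.
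\end{proof}

In neither class does the threshold fall to zero. In the first, constant correlations are enough.

\begin{Th}\label{corr}
If $\lambda\le1/(500r)$, there is a Brownian motion $B$ with unit variances and a constant correlation matrix for which $r$-collisions occur almost surely.
\end{Th}

\begin{proof}
The vector $\xi\in D_r$ of zeros of the Hermite polynomial $He_r$ satisfies $|\xi_i|<2\sqrt r$ and Stieltjes' relation $b(\xi)=\xi/2$ (see \cite{Sz}). Put $a=\xi/(4\sqrt r)$ and $v_i=\sqrt{1-a_i^2}$. Then $b(a)=8ra$ and $|v_j-v_i|\le|a_j-a_i|/\sqrt3$. Let $Q$ be the law of $aW^1+vW^2$, where $W$ is a planar Brownian motion. By Lemma \ref{repeat}, it suffices to show that $Q(\Gamma)>0$.

Let $z$ be planar Brownian motion started from $0$ and conditioned to stay in the wedge $|\arg z|<\pi/3$. Its drift is $\nabla\log\varphi$, where $\varphi(z)=\Re z^{3/2}$. As a function of $\log h$, the process $z_h/\sqrt h$ is stationary, with density proportional to $\varphi^2e^{-|z|^2/2}$. Polar coordinates give $\E|\nabla\log\varphi(z_h)|^2=3/(2h)$.

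Let $\gamma=4\sqrt{\lambda r}$ and $y_h=(\Re z_h+\gamma\sqrt h)\,a+(\Im z_h)\,v$. The gaps of $y_h$ are at least those of $\gamma\sqrt h\,a$, so
\[
\lambda c_k(y_h)\le\frac{\gamma}{2\sqrt h}\,P_k(a).
\]
Therefore $y_h+\gamma\sqrt h\,a$ is a funnel. It is the image of the planar path $z_h+2\gamma\sqrt h$ under the linear map that defines $Q$. By the ergodic theorem and Minkowski's inequality, with positive probability this planar path has $\mathcal E\le(\sqrt{3/2}+\gamma)^2<2$. Lemma \ref{hide} with $d=2$ gives $Q(\Gamma)>0$.
\end{proof}

For the second class we need a funnel in $\R^3$ that no two coordinates can reveal.

\begin{Th}\label{pair}
If $N\ge3$ and $\lambda\le1/100$, there are pairwise independent Brownian motions $B^1,\dots,B^N$ for which $3$-collisions occur almost surely.
\end{Th}

\begin{proof}
i) Up to translation, write $y\in D_3$ as $(-R,sR,R)$, with $R>0$ and $|s|<1$. Then $Rc_1=\frac{3+s}{2(1+s)}$ and $Rc_2=\frac{3-s}{2(1-s)}$. For a three-dimensional Brownian motion $\beta$, consider
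\begin{equation}\label{back}
dy=d\beta+\theta\,dh-\frac{q_1}R(-1,1,0)\,dh-\frac{q_2}R(0,-1,1)\,dh .
\end{equation}
For $s\ge0$ we take $g=1+s^2$, $\theta=\frac gR(-1,-1,1)$, and
\[
q_2=\lambda\frac{3-s}{2(1-s)},\qquad
\frac{3-s}2\,q_1=\frac{3+s}2\,q_2+\frac{3+s^2}{3(1-s)}-g(1+s).
\]
For $s<0$ we take the mirror image under $y\mapsto y^*$. Since $g(1-s^2)\le1$, we have $q_1\ge\lambda\frac{3+s}{2(1-s)}$ for $s\ge0$. Hence, everywhere,
\begin{equation}\label{enough}
q_k/R\ge\lambda c_k(y)\quad(k=1,2),\qquad\theta_i^2+\theta_j^2=2g^2/R^2\quad(i\ne j).
\end{equation}

ii) Use the clock $d\tau=dh/R^2$. By It\^o's formula, $s$ is a diffusion with generator
\[
f\mapsto\frac1n\Big(\frac{3+s^2}4\,nf'\Big)',\qquad n(s)=\frac76(1-|s|)^{4/3}.
\]
It never reaches $\pm1$, and it is ergodic with invariant density $n$. Moreover, $\log R$ is a Brownian motion of variance $1/2$ plus a drift, which for $s\ge0$ equals
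\[
g-\frac{q_1+q_2}2-\frac14=\frac{6+4s^2}{3-s}-\frac7{12}-\Big(\frac23+\frac{3\lambda}2\Big)\frac1{1-s}.
\]
Let $A$ be the mean of this drift under $n$. The means of $|s|$, $s^2$ and $1/(1-|s|)$ are $3/10$, $9/65$ and $7/4$. On $[0,1]$,
\[
\frac{6+4s^2}{3-s}-\frac{g^2}2=\frac32+\frac{2s}3+s^2\Big(\frac{14}{3(3-s)}-1-\frac{s^2}2\Big)\ge\frac32+\frac{2s}3+\frac{5s^2}9 .
\]
Consequently
\begin{equation}\label{margin}
A-\frac12\int g^2n\,ds\ \ge\ \frac32+\frac15+\frac1{13}-\frac74-\frac{21\lambda}8=\frac7{260}-\frac{21\lambda}8>0 .
\end{equation}

iii) We now start \eqref{back} from the origin, following the construction of entrance laws in \cite{BY}. Take $s$ stationary for $\tau\in\R$, together with the increments of $\log R$. Then $\tau^{-1}\log R_\tau\to A>0$ as $\tau\to\pm\infty$. Put
\[
h(\tau)=\int_{-\infty}^\tau R_u^2\,du,\qquad J_\tau=h(\tau)/R_\tau^2 .
\]
The pair $(J,s)$ is a stationary Markov process, and $d\log h=d\tau/J$. Since $\tau^{-1}\log h(\tau)\to2A$, the ergodic theorem gives $\E[1/J_0]=2A$.

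Weight the probability by $1/(2AJ_0)$, and run $(J,s)$ with the clock $u=\int_0^\tau dv/J_v$. By the usual formula for time changes of a stationary flow, the result is stationary in $u\in\R$. The weight does not alter the transition law. Setting $h=e^u$ and $R=\sqrt{h/J}$, we obtain a self-similar solution of \eqref{back} on $(0,\infty)$, modulo translations. We take $y$ centred, and complete $\beta$ by an independent Brownian motion in the direction $(1,1,1)$.

Under the new probability, \eqref{enough} and \eqref{margin} give
\[
h\,\E[\theta_i(h)^2+\theta_j(h)^2]=\frac1A\int g^2n\,ds<2 .
\]
In particular $\theta$ is integrable at $0$, and $w=\beta+\int\theta\,dh$ is well defined. The three pairs $(w^i,w^j)$ have the same $\mathcal E$. By the ergodic theorem its mean is less than $2$, so $\P(\mathcal E<2)>0$. Finally,
\[
P_k(y_h-y_\delta)=P_k(w_h-w_\delta)-\int_\delta^h\frac{q_k}R\,du .
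\]
As $\delta\to0$, the integral is monotone and $y_\delta\to0$ in probability. So the integral has a finite limit and $y_\delta\to0$ almost surely. By \eqref{enough}, $w$ is a funnel.

iv) The nonzero measure $\nu=\P(\mathcal E<2,\ \widehat w\in\cdot\,)$ is carried by $\Gamma$. By Lemma \ref{hide} with $d=2$, its three pair marginals have densities. After a restriction as in Theorem \ref{yes}, they are bounded by some $K$. Then
\[
Q=\W+\frac1{3K}\Big(\nu-\sum_{i<j}\nu_{\{i,j\}}+\sum_i\nu_{\{i\}}-\nu_\emptyset\Big)
\]
satisfies $Q\ge\nu/(3K)$, and each of its pair marginals is planar Wiener measure. The concatenation of Lemma \ref{repeat} preserves pairwise independence.
\end{proof}

\section{Coupled particles on the circle}

The paper \cite{CL07} also treats the circular model. In \eqref{sys}, replace the force $1/x$ by $\frac12\cot\frac x2$ and add the constraint $X^N\le X^1+2\pi$. Let $L^0=L^N$ increase only when equality holds. Collisions now refer to the points $e^{iX^j}$.

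\begin{Th}
The circular system has a unique solution for every continuous $B$. Theorems \ref{no} and \ref{yes}--\ref{pair} hold for it with the same constants.
\end{Th}

\begin{proof}
The function $\psi(x)=\frac12\cot\frac x2-\frac1x$ is smooth and decreasing on $(-2\pi,2\pi)$, with $\psi(0)=0$.

i) Cut the circle at the largest gap. As long as this gap exceeds $\pi/N$, the system is \eqref{sys} with an extra bounded Lipschitz drift. Proposition \ref{exist} and Picard iteration give a unique solution up to that time. By the Lipschitz bound and compactness, the duration is bounded below, uniformly in the configuration and for starting times in a bounded interval. Repeating the step gives a unique global solution.

ii) Near a collision, relabel the particles cyclically so that the colliding ones form a block $I$ at one real point. Their drift is $\lambda b(X^I)$ plus the vector $(F_t(X^i))_{i\in I}$, where
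\[
F_t(x)=\lambda\sum_{j\in I}\psi(x-X^j_t)+\frac\lambda2\sum_{j\notin I}\cot\frac{x-X^j_t}2 .
\]
This function is bounded and Lipschitz near the collision. That is all the proofs of Theorems \ref{no} and \ref{mild} require of the outside force.

iii) For any block $I$ and almost every $t$, the function $F_t$ is decreasing on the interval spanned by the block. The term $L^0=L^N$ can only compress the block. So Lemma \ref{comp} still holds with $X$ on the circle and $Y$ an upper solution on the line. Hence so does Lemma \ref{repeat}, and Theorems \ref{yes}, \ref{corr} and \ref{pair} follow with the same measures $Q$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHM} S. Andraus, N. Hufnagel, J. Ma\l ecki. Collision types and times in interacting particle systems. arXiv:2509.24790 (2025).
\bibitem{Be} N. Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22 (2017), no. 27.
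\bibitem{BY} J. Bertoin, M. Yor. The entrance laws of self-similar Markov processes and exponential functionals of L\'evy processes. \emph{Potential Anal.} 17 (2002), 389--400.
\bibitem{Ce} E. C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.} 26 (1998), 500--532.
\bibitem{CL97} E. C\'epa, D. L\'epingle. Diffusing particles with electrostatic repulsion. \emph{Probab. Theory Related Fields} 107 (1997), 429--449.
\bibitem{CL01} E. C\'epa, D. L\'epingle. Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited. \emph{ESAIM Probab. Stat.} 5 (2001), 203--224.
\bibitem{CL07} E. C\'epa, D. L\'epingle. No multiple collisions for mutually repelling Brownian particles. \emph{S\'eminaire de Probabilit\'es XL} (2007), 241--246; arXiv:math/0511445.
\bibitem{DM} B. Davis, I. Monroe. Randomly started signals with white noise. \emph{Ann. Probab.} 12 (1984), 922--925.
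\bibitem{IK} T. Ichiba, I. Karatzas. On collisions of Brownian particles. \emph{Ann. Appl. Probab.} 20 (2010), 951--977.
\bibitem{Le} D. L\'epingle. Boundary behavior of a constrained Brownian motion between reflecting-repellent walls. \emph{Probab. Math. Statist.} 30 (2010), 273--287.
\bibitem{Li} J. Lind. A sharp condition for the Loewner equation to generate slits. \emph{Ann. Acad. Sci. Fenn. Math.} 30 (2005), 143--158.
\bibitem{Ma} J. Ma\l ecki. Generalized Bessel--Dunkl diffusions. arXiv:2605.23529 (2026).
\bibitem{RS} L. C. G. Rogers, Z. Shi. Interacting Brownian particles and the Wigner law. \emph{Probab. Theory Related Fields} 95 (1993), 555--570.
\bibitem{Sa} A. Sarantsev. Triple and simultaneous collisions of competing Brownian particles. \emph{Electron. J. Probab.} 20 (2015), no. 29.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed., Chapter VI. Amer. Math. Soc., 1975.
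\bibitem{Ya} P. A. Yaskov. On the Davis--Monroe problem. \emph{Russian Math. Surveys} 77 (2022), 1155--1157; Spontaneously started signals with white noise. \emph{Teor. Veroyatnost. i Primenen.} 69 (2024), 712--728.
\end{thebibliography}

\end{document}
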